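\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathbf{P}}

\title{A short proof of the maximum principles\\ for optimal insider control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the sufficient and the necessary maximum principle of Draouil and \O ksendal for a jump diffusion whose controller knows a future random variable $Y$ from the start. We assume that $Y$ has a conditional density given the history up to the terminal time. Fubini's theorem then reduces the problem to a family of adapted problems, without white noise analysis. Both principles are read off from one increment formula of classical type, under the integrability conditions that the original proofs use implicitly. Two examples show that some such conditions are needed. If the coefficients are Lipschitz as well as differentiable, and the density and the adjoint processes are square integrable, we prove the necessary principle without differentiating the state, which removes one of its original hypotheses.
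\end{abstract}

\section{Introduction}

This paper simplifies the proof of the main result of Draouil and \O ksendal \cite{DO}: an \emph{insider control problem} reduces to a parametrised adapted problem, for which a sufficient and a necessary \emph{maximum principle} hold (Section 3 and Theorems 4.2 and 5.1 of \cite{DO}).

The setting is as follows. Let $(\Omega,\{\F_t\}_{t\ge0},\PP)$ satisfy the usual conditions and carry a Brownian motion $B$ and an independent compensated Poisson random measure $\tilde N$ with L\'evy measure $\nu$. Let $T<T_0$, and let $Y$ be a real $\F_{T_0}$-measurable random variable. A controller who knows $Y$ uses a control $u(t,Y)$, where $u(\cdot,y)$ is predictable and takes values in a set $\U\subseteq\R$. The state satisfies the forward integral equation
\begin{equation}\label{state}
\begin{aligned}
dX(t)={}&b(t,X(t),u(t,Y),Y)\,dt+\sigma(t,X(t),u(t,Y),Y)\,d^-B(t)\\
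&+\int_\R\gamma(t,X(t),u(t,Y),Y,\zeta)\,\tilde N(d^-t,d\zeta),\qquad X(0)=x_0.
\end{aligned}
\end{equation}
The aim is to maximise
\begin{equation}\label{perf}
J(u)=\E\Big[\int_0^Tf(t,X(t),u(t,Y),Y)\,dt+g(X(T),Y)\Big]
\end{equation}
over a given family $\A$ of admissible controls. The coefficients may be random, with $b,\sigma,\gamma,f$ predictable and $g$ $\F_T$-measurable. All functions are jointly measurable in their arguments. We regard $\gamma$ as taking values in $L^2(\nu)$, with norm $\|\cdot\|$. Left limits are understood in all integrands.

In \cite{DO} the reduction uses the Donsker delta functional of $Y$, a Hida distribution, together with substitution rules for forward integrals. Each principle is then proved by its own It\^o computation, and the necessary one assumes that the state has a derivative $\chi$ with respect to the control. Ye and Shi \cite{YS}, who treat Brownian noise and Gaussian $Y$, use the same reduction and quote Peng's maximum principle for the necessary condition. The usual complete proof of a necessary condition of this kind, going back to \cite{Be}, has four steps: solve the equation for $\chi$, prove that the difference quotients of the state converge to $\chi$, express the derivative of $J$ through $\chi$, and eliminate $\chi$ by duality.

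We shorten this in two places. First, when $Y$ has a conditional density, convergence in probability for each fixed $y$ persists at $y=Y$. This replaces both the white noise theory and the substitution rules. Second, we apply It\^o's product rule only once, before any limit is taken. It gives an exact formula for $J(u)-J(\hat u)$ in which the change of the state enters only through Taylor remainders. Under concavity the formula has a sign, which is the sufficient principle. Under a perturbation of size $a$ the remainders are $o(a)$, which gives the necessary principle. For Lipschitz coefficients and square integrable data, this only requires that the state moves by $O(a)$, and $\chi$ never appears.

The ingredients are known. The density hypothesis is due to Jacod \cite{J}, and the product space point of view appears in \cite{FI}. Substitution in forward integrals, under regularity in $y$ instead of a density, is treated in \cite[Section 3.6]{RV}. The concavity argument is Mangasarian's \cite{M}, in the stochastic form of \cite{Bi,FOS}, and it is also the argument of \cite{DO}. Increment formulas go back to Rozonoer \cite{R}. Closest in method is the work of Mou and Yong \cite{MY}, who apply such a formula to spike variations of diffusions; see also \cite{KSS}. Ma, Meng and Tang \cite{MMT} obtain a global maximum principle for jump diffusions without expanding the state, using the It\^o--Wentzell formula and much smoother coefficients. Our contribution is the short route to the theorems of \cite{DO}.

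The proofs in \cite{DO} treat their local martingales as martingales and differentiate under the expectation. Neither step follows from the coefficients being bounded and $C^1$ (Examples \ref{ex1} and \ref{ex2}). We therefore prove the theorems with these steps stated as hypotheses, and also under standard explicit conditions that replace them. We do not assume bounded coefficients, and we use no result of \cite{DO}.

The paper is organised as follows.
\begin{itemize}
\item Section 2 introduces the conditional density.
\item Section 3 reduces the insider problem to an adapted one.
\item Section 4 proves the increment formula and the sufficient principle.
\item Section 5 proves the necessary principle.
\item Section 6 illustrates the results with an insider's portfolio problem.
\end{itemize}

\section{The conditional density}

We assume throughout that there is a $\mathcal B(\R)\otimes\F_T$-measurable $M(T,y)\ge0$ such that $\PP(Y\in dy\mid\F_T)=M(T,y)\,dy$. Then
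\begin{equation}\label{fubini}
\E[\Phi(Y)]=\int_\R\E[\Phi(y)M(T,y)]\,dy
\end{equation}
for every $\mathcal B(\R)\otimes\F_T$-measurable $\Phi\ge0$. For indicators of rectangles this is the assumption, and the monotone class theorem gives the rest. In particular $\int\E[M(T,y)]\,dy=1$. We set $M(T,y)=0$ on the null set of $y$ where its expectation is infinite, and let $M(t,y)$ be the c\`adl\`ag martingale $\E[M(T,y)\mid\F_t]$.

This process is written $\E[\delta_Y(y)\mid\F_t]$ in \cite{DO}, where it has to be an ordinary process for the Hamiltonian to be real valued. Indeed, conditioning the defining relation $\int\varphi(y)\delta_Y(y)\,dy=\varphi(Y)$ on $\F_t$ identifies it as the conditional density of $Y$.

\begin{lemma}\label{transfer}
Let $\Phi_n$ be $\mathcal B(\R)\otimes\F_T$-measurable. If $\Phi_n(y)\to0$ in probability for every $y$, then $\Phi_n(Y)\to0$ in probability.
\end{lemma}

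\begin{proof}
Apply \eqref{fubini} to $|\Phi_n|\wedge1$ and use dominated convergence, first in $\omega$ and then in $y$.
\end{proof}

\section{The insider control problem and its reduction}

The forward integrals of \cite{RV,DMOP} are taken here as the limits, as $\varepsilon\downarrow0$, uniformly on $[0,T]$ in probability, of the pathwise integrals
\begin{equation}\label{approx}
\int_0^t\varphi(s)\frac{B((s+\varepsilon)\wedge T)-B(s)}{\varepsilon}\,ds,
\qquad
\int_0^t\!\int_{E_\varepsilon}\psi(s,\zeta)\,\tilde N(ds,d\zeta),
\end{equation}
where the compact sets $E_\varepsilon$ increase to $\R\setminus\{0\}$. (If the second limit exists in $L^2(\PP)$, as assumed in \cite{DO}, its value is the same.) If $\varphi,\psi$ are predictable and $\int_0^T(\varphi^2+\|\psi\|^2)\,dt<\infty$ a.s., both limits exist and equal the It\^o integrals. For the first this is \cite[Theorem 2]{RV}. For the second it is dominated convergence for stochastic integrals.

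For each $y$ consider the It\^o equation
\begin{equation}\label{statey}
\begin{aligned}
dx(t,y)={}&b(t,x(t,y),u(t,y),y)\,dt+\sigma(t,x(t,y),u(t,y),y)\,dB(t)\\
&+\int_\R\gamma(t,x(t,y),u(t,y),y,\zeta)\,\tilde N(dt,d\zeta),\qquad x(0,y)=x_0,
\end{aligned}
\end{equation}
and the functional
\begin{equation}\label{perfy}
J_y(u)=\E\Big[\int_0^TM(t,y)f(t,x(t,y),u(t,y),y)\,dt+M(T,y)g(x(T,y),y)\Big].
\end{equation}
As in \cite{DO}, the insider's state is taken to be $X(t)=x(t,Y)$. Admissibility includes that these objects are defined: \eqref{statey} has a jointly measurable c\`adl\`ag solution along which $\int_0^T(|b|+\sigma^2+\|\gamma\|^2)\,dt<\infty$ a.s., and \eqref{perf} and \eqref{perfy} converge absolutely.

\begin{proposition}\label{reduction}
For $u\in\A$, the process $X(t)=x(t,Y)$ solves \eqref{state}, and $J(u)=\int_\R J_y(u)\,dy$.
\end{proposition}

\begin{proof}
Form the approximations \eqref{approx} of the two stochastic integrals in \eqref{statey}. Being pathwise integrals, they are jointly measurable and commute with the substitution $y=Y$. For fixed $y$ they converge to the It\^o integrals.

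Let $\varepsilon_n,\varepsilon_n'\to0$. Apply Lemma \ref{transfer} to the uniform distance between the approximations with parameters $\varepsilon_n$ and $\varepsilon_n'$. It shows that they are Cauchy at $y=Y$, so both forward integrals exist. Apply it again to the uniform error in \eqref{statey} when the It\^o integrals are replaced by their approximations. This gives \eqref{state}.

Finally, apply \eqref{fubini} to the positive and negative parts of the payoff. In the running term $M(T,y)$ may be replaced by $M(t,y)$, by conditioning on $\F_t$.
\end{proof}

Hence $\hat u\in\A$ is optimal for the insider if it solves the following problem for almost every $y$.

\begin{problem}\label{prob}
For a given $y$, maximise $J_y$ over the controls $u(\cdot,y)$, $u\in\A$.
\end{problem}

\section{A sufficient maximum principle}

We now fix $y$ and drop it from the notation, so that $J$ and $\A$ refer to Problem \ref{prob}. Fix $\hat u\in\A$ with state $\hat x$. A hat on a function means evaluation at $(t,\hat x(t),\hat u(t))$. In the Hilbert space $\R^3\times L^2(\nu)$ put
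\[
c=(f,b,\sigma,\gamma),\qquad \Lambda=(M,p,q,r).
\]
The \emph{Hamiltonian} is their scalar product,
\[
H(t,x,u)=\Lambda(t)\cdot c(t,x,u)=Mf+pb+q\sigma+\int_\R r\gamma\,d\nu,
\]
where the \emph{adjoint processes} $(p,q,r)$ are a given solution of
\begin{equation}\label{adjoint}
dp(t)=-\hat H_x(t)\,dt+q(t)\,dB(t)+\int_\R r(t,\zeta)\,\tilde N(dt,d\zeta),\qquad p(T)=M(T)g'(\hat x(T)),
\end{equation}
with $\int_0^T(|\hat H_x|+q^2+\|r\|^2)\,dt<\infty$ a.s. As in \cite{DO}, the coefficients and $H$ are assumed differentiable in $(x,u)$, with $H_x=\Lambda\cdot c_x$ and $H_u=\Lambda\cdot c_u$.

Let $u\in\A$ have state $x$. Put $\xi=x-\hat x$, and let $\Delta$ denote the value along $(x,u)$ minus the value along $(\hat x,\hat u)$. Since $p\,\Delta b+q\,\Delta\sigma+\int r\,\Delta\gamma\,d\nu=\Delta H-M\Delta f$, It\^o's product rule reads
\begin{equation}\label{product}
d(p\xi)=(\Delta H-M\Delta f-\hat H_x\xi)\,dt+dZ,
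\end{equation}
where $Z$ is a local martingale with $Z(0)=0$. We call $u$ \emph{regular} if $Z$ is a martingale. This is the property taken for granted in \cite{DO}. Remark \ref{L2} verifies it in the usual square integrable setting.

\begin{lemma}[Increment formula]\label{increment}
If $u$ is regular, then
\begin{equation}\label{inc}
J(u)-J(\hat u)=\E\Big[\int_0^T\big(\Delta H-\hat H_x\xi\big)\,dt+M(T)\big(\Delta g-g'(\hat x(T))\xi(T)\big)\Big].
\end{equation}
\end{lemma}

\begin{proof}
Integrate \eqref{product}, using $\xi(0)=0$ and the value of $p(T)$. This shows that the random variable in brackets equals $\int_0^TM\Delta f\,dt+M(T)\Delta g-Z(T)$. Take expectations.
\end{proof}

\begin{theorem}[Sufficient maximum principle]\label{suff}
Suppose that every $u\in\A$ is regular and that, for almost every $(t,\omega)$,
\begin{enumerate}
\item $g$ is concave;
\item $H(t,\cdot,\cdot)$ is concave on the convex set $\R\times\U$;
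\item $\hat u(t)$ maximises $H(t,\hat x(t),\cdot)$ over $\U$.
\end{enumerate}
Then $\hat u$ is optimal for Problem \ref{prob}.
\end{theorem}

\begin{proof}
Conditions 2 and 3 give $\Delta H-\hat H_x\xi\le\hat H_u\,(u-\hat u)\le0$. By condition 1 and $M(T)\ge0$, the terminal term in \eqref{inc} is also nonpositive.
\end{proof}

\begin{remark}\label{L2}
A control is regular whenever $\Delta b,\Delta\sigma,\|\Delta\gamma\|\in L^2(dt\otimes\PP)$ and
\begin{equation}\label{square}
\E\Big[\sup_{t\le T}p(t)^2+\int_0^T(q^2+\|r\|^2)\,dt\Big]<\infty.
\end{equation}
Indeed, the martingale parts $m$ of $\xi$ and $n$ of $p$ are then square integrable, and so is $\sup|\xi|$, by Doob's inequality. We have
\[
Z=\int p\,dm+\int\xi\,dn+\big([m,n]-\langle m,n\rangle\big),
\]
and the last term is a martingale. Since $\E[(\int_0^Tp^2\,d[m])^{1/2}]\le\E[\sup p^2]^{1/2}\,\E[m(T)^2]^{1/2}<\infty$, the first term is a martingale by the Burkholder--Davis--Gundy inequality. The same argument applies to the second. In particular, under \eqref{square} all controls are regular if $b$, $\sigma$ and $\|\gamma\|$ are bounded.
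\end{remark}

\begin{example}\label{ex1}
Regularity cannot be obtained by localisation alone. Let $Y=B(T_0)-B(T)$, so that $M$ is a positive constant. Take $\U=[-1,1]$, all predictable controls, $b=\gamma=g=0$, $\sigma=u$ and $f=-u^2/2$. The process $1+\int_0^t(T-s)^{-1/2}\,dB(s)$ hits $0$ before time $T$. Stopped there, it is a solution $p$ of \eqref{adjoint} with $q\not\equiv0$ and $r=0$. Let $\hat u$ be the point of $\U$ nearest to $q/M$. Then conditions 1--3 hold, but $J(\hat u)<0=J(0)$.
\end{example}

\section{A necessary maximum principle}

We drop concavity and take over the first two assumptions of \cite[Section 5]{DO}.
\begin{itemize}
\item[(A1)] $\alpha\mathbf 1_{(t_0,T]}\in\A$ for every $t_0\in[0,T]$ and every bounded $\F_{t_0}$-measurable $\alpha$.
\item[(A2)] If $\beta_0\in\A$ and $|\beta_0|\le K$, then $\delta(t):=\frac1{2K}\operatorname{dist}(\hat u(t),\partial\U)\wedge1$ is positive, and $\beta=\delta\beta_0$ satisfies $\hat u+a\beta\in\A$ for $|a|<1$.
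\end{itemize}
We call such a $\beta$ a \emph{direction}. We also need \emph{one} of the following two conditions.
\begin{itemize}
\item[(L)] The maps $c(t,\cdot,\cdot)$ and $g$ are Lipschitz, uniformly in $(t,\omega)$. Moreover $\E[M(T)^2]<\infty$, and \eqref{square} holds.
\item[(A3)] For every direction $\beta$, the derivative $\chi$ at $a=0$ of the state of $\hat u+a\beta$ exists and solves
\[
d\chi=(\hat b_x\chi+\hat b_u\beta)\,dt+(\hat\sigma_x\chi+\hat\sigma_u\beta)\,dB+\int_\R(\hat\gamma_x\chi+\hat\gamma_u\beta)\,\tilde N(dt,d\zeta),\qquad\chi(0)=0.
\]
The local martingale part of $p\chi$ is a martingale, and $J(\hat u+a\beta)$ may be differentiated at $a=0$ under the integral signs.
\end{itemize}
Condition (A3) is the third assumption of \cite{DO}, together with the two steps taken for granted there. Condition (L) makes no mention of $\chi$. Its requirement on $M$ holds, for example, when $Y=Y_0+G$ with $G$ a nondegenerate Gaussian variable independent of $\F_T\vee\sigma(Y_0)$, since $M$ is then bounded.

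\begin{theorem}[Necessary maximum principle]\label{nec}
Assume {\rm(A1)}, {\rm(A2)}, and either {\rm(L)} or {\rm(A3)}. Then for every direction $\beta$,
\begin{equation}\label{gradient}
\frac{d}{da}J(\hat u+a\beta)\Big|_{a=0}=\E\Big[\int_0^T\hat H_u\beta\,dt\Big],
\end{equation}
and the following statements are equivalent:
\begin{enumerate}
\item $\frac{d}{da}J(\hat u+a\beta)|_{a=0}=0$ for every direction $\beta$;
\item $\hat H_u(t)=0$ for almost every $(t,\omega)$.
\end{enumerate}
\end{theorem}

In particular, an optimal control satisfies 2. The exceptional null set is unavoidable, because $q$ and $r$ are defined only almost everywhere.

\begin{proof}
Assume (L). Take $u=\hat u+a\beta$ with $0<|a|<1$, and put $\rho=|\xi|+|a|$. Then $|\Delta c|\le C\rho$, where $C$ denotes constants independent of $a$. The It\^o isometry gives $\E[\xi(t)^2]\le C\int_0^t(\E[\xi(s)^2]+a^2)\,ds$, so by Gronwall's lemma
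\begin{equation}\label{stability}
\sup_{t\le T}\E[\rho(t)^2]\le Ca^2.
\end{equation}
(To have finite expectations, first stop when $|\xi|$ exceeds $k$, and then let $k\to\infty$ by Fatou's lemma.) Thus $u$ is regular by Remark \ref{L2}, and \eqref{inc} can be written
\begin{equation}\label{remainder}
J(u)-J(\hat u)-a\,\E\Big[\int_0^T\hat H_u\beta\,dt\Big]=\E\Big[\int_0^TR_a\,\rho\,dt+S_a\,\rho(T)\Big],
\end{equation}
with the normalised Taylor remainders
\[
R_a=\frac{\Delta H-\hat H_x\xi-a\hat H_u\beta}{\rho},\qquad
S_a=M(T)\,\frac{\Delta g-g'(\hat x(T))\xi(T)}{\rho(T)}.
\]
As $a\to0$, both $\rho$ and $\rho(T)$ tend to $0$ in measure by \eqref{stability}. So do $R_a$ and $S_a$, by the definition of differentiability. The Lipschitz condition gives $|R_a|\le C|\Lambda|\in L^2(dt\otimes\PP)$ and $|S_a|\le CM(T)\in L^2(\PP)$, so both tend to $0$ in $L^2$. By the Cauchy--Schwarz inequality and \eqref{stability}, the right side of \eqref{remainder} is $o(a)$. This proves \eqref{gradient}.

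Under (A3), formula \eqref{gradient} is itself a case of Lemma \ref{increment}. Take the linear system with coefficients $\hat c_xx+\hat c_uu$, terminal payoff $g'(\hat x(T))x$ and initial state $0$. The control $0$ has state $0$, performance $0$ and adjoint processes $(p,q,r)$, with Hamiltonian $\hat H_xx+\hat H_uu$. By (A3), the control $\beta$ has state $\chi$, is regular, and has the left side of \eqref{gradient} as its performance. So \eqref{inc} becomes \eqref{gradient}.

By \eqref{gradient}, 2 implies 1. Conversely, assume 1. Take $K=1$ in (A2) and put $V(t)=\int_0^t\hat H_u\delta\,ds$. For $F\in\F_{t_0}$, the direction $\delta\mathbf 1_F\mathbf 1_{(t_0,T]}$ gives $\E[\mathbf 1_F(V(T)-V(t_0))]=0$. Thus $V$ is a continuous martingale of finite variation, and so $V=0$. Since $\delta>0$, statement 2 follows.
\end{proof}

\begin{example}\label{ex2}
Bounded $C^1$ coefficients and the existence of $\chi$ are not enough by themselves. Take $Y$ as in Example \ref{ex1}, $\U=\R$, all predictable controls and $b=\sigma=\gamma=g=0$. Let $f=u^2/(t^2+u^2)$ for $t>0$ and $f=0$ for $t=0$. At $\hat u=0$ we have $\chi=0$, $(p,q,r)=0$ and $\hat H_u=0$. But for the constant control $a\neq0$ we get $J(a)=M|a|\arctan(T/|a|)$, so $J$ has no derivative at $a=0$.
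\end{example}

\section{An application}

We recover the logarithmic insider portfolio of Pikovsky and Karatzas \cite{PK}. Let $Y=B(T_0)$. The interest rate is zero, and the stock has constant volatility $\sigma_0>0$ and constant drift $b_0=\sigma_0\theta$. If $u$ is the amount invested in the stock, the wealth satisfies
\[
dx=u\sigma_0(\theta\,dt+dB),\qquad x(0)=x_0>0.
\]
Take $f=0$ and $g=\ln$. We admit the controls of Section 3 for which $u\in L^2(dt\otimes\PP)$ and $x(T)>0$ for each $y$. Section 4 applies, since it evaluates $g$ only at terminal states.

Here $M(t,y)$ is the normal density with mean $B(t)$ and variance $T_0-t$. It is bounded for $t\le T$, and $dM=M\phi\,dB$ with $\phi(t)=(y-B(t))/(T_0-t)$. Put
\[
p(t)=\frac{M(0)}{x_0}e^{-\theta B(t)-\theta^2t/2},\qquad q=-\theta p,\qquad r=0,\qquad\hat x=\frac Mp.
\]
By It\^o's formula, $\hat x$ is the state of $\hat u=\hat x(\theta+\phi)/\sigma_0$. This control is admissible, because it is square integrable and $\ln\hat x(T)$ is a quadratic polynomial in $y$ and $B(T)$. The Hamiltonian $u\sigma_0(\theta p+q)$ vanishes identically, and \eqref{adjoint} and \eqref{square} hold. By Remark \ref{L2}, Theorem \ref{suff} and Proposition \ref{reduction}, $\hat u$ is optimal. The insider therefore holds in the stock the fraction of wealth
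\[
\frac{\hat u(t,Y)}{\hat x(t,Y)}=\frac{b_0}{\sigma_0^2}+\frac{B(T_0)-B(t)}{\sigma_0(T_0-t)},\qquad0\le t\le T.
\]

\end{document}
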